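# A SHORT DETERMINISTIC PROOF OF THE FN-NOW CONVERGENCE THEOREM VIA A THREE-TERM IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FN-NOW is a federated Newton-type method in which each client replaces its Hessian by a Nyström approximation. Its main theorem is a linear-quadratic error recursion, originally derived from three probabilistic estimates. We prove the recursion from one algebraic identity and Taylor's formula. With the constants as originally defined, it holds with probability one, for every sample size and every choice of columns. The proof also shows that these constants never give a linear coefficient below one. When the local Hessians are accurately approximated, the same identity gives a sharper recursion whose coefficient can be below one, and hence local linear convergence. An explicit quadratic shows that the originally prescribed number of columns cannot guarantee this accuracy.

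## 1 INTRODUCTION

Newton-type methods for federated learning use curvature to save communication rounds, but full Hessians are too large for most clients to store. FN-NOW (Anonymous, n.d.), whose paper we call *the source*, keeps only a few columns of each local Hessian. Theorem 1 of the source bounds the error after one round by a linear term plus a quadratic term in the current error.

The original argument uses matrix concentration for the local Hessians, a spectral error estimate for the Nyström approximation, and a tail bound for the local gradients. It combines them through two perturbation estimates for inverses and a separate analysis of the damped Newton step. *How much of this does the theorem need?*

None of the probabilistic estimates is needed. Because of the regularizer $\lambda$, the exact and approximate inverse Hessians both lie between $0$ and $\lambda^{-1}I$. Their distance is therefore at most $1/\lambda$, and the coefficient in the theorem already allows for an error of that size. Our contributions are the following:

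- We give a self-contained proof of the source's main theorem, with probability one and without its conditions on the number of examples and columns (Theorem 1(a)).
- We use the same identity to sharpen the recursion in the regime where it can contract (Theorem 1(c)), and deduce the linear rate there (Theorem 2).
- We show that a tempting stronger reading of the source's theorem is false for every rule for selecting columns (Proposition 1).

## 2 RELATED WORK

**Approximate Newton methods.** Bounding a perturbed Newton step by a Taylor remainder plus a perturbation term is classical (Dembo et al., 1982). Roosta-Khorasani & Mahoney (2016) and Xu et al. (2016, Lemma 7) give linear-quadratic recursions for sub-sampled Hessians. Our Lemma 1 is a deterministic statement of this kind, and its Taylor estimate is the standard one. Those results take an accuracy estimate for the approximate Hessian as input, which our proof of the source's theorem avoids.

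**Federated analyses.** The closest work is Appendix B of the source, the only earlier argument for this theorem that we know. We keep its separation of gradient error from Hessian error. Its sample-size condition comes from LocalNewton (Gupta et al., 2021), and its similarity conditions come from Li et al. (2020) and Karimireddy et al. (2020).

**Nyström approximation.** We use the projection formula of Gittens (2011). The fact that two $\lambda$-regularized inverses differ by at most $1/\lambda$ is elementary and known; Frangella et al. (2023, Proposition 3.1) give a sharp refinement for Nyström approximations. Dimension-dependent lower bounds for the Nyström spectral error appear in Wang & Zhang (2013). Our counterexample uses the Gram matrix behind the column-selection lower bounds of Deshpande & Rademacher (2010) and Boutsidis et al. (2014).

## 3 PRELIMINARIES

**Federated objective.** There are $m$ clients with datasets $\mathcal D_j$, losses $f_j:\mathbb R^D\to\mathbb R$, and weights $p_j=|\mathcal D_j|/\sum_i|\mathcal D_i|$. For $\lambda>0$, set
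$$F_j(w)=f_j(w)+\frac\lambda2\|w\|^2,\qquad F=\sum_{j=1}^m p_jF_j ,$$
and let $w^*$ minimize $F$. Norms are Euclidean or spectral. At the current iterate $w^t$, write
$$g=\nabla F,\quad g_j=\nabla F_j,\quad H=\nabla^2F,\quad S_j=\nabla^2f_j,\quad H_j=S_j+\lambda I .$$

**Nyström approximation.** Let $R$ consist of $d$ columns of the identity. The Nyström approximation of $S\succeq0$ is
$$\hat S=SR\,(R^\top SR)^\dagger R^\top S=S^{1/2}\Pi S^{1/2},$$
where $\Pi$ is the orthogonal projector onto the range of $S^{1/2}R$. Hence $0\preceq\hat S\preceq S$ for every choice of columns.

## 4 METHODOLOGY

### 4.1 PROBLEM FORMULATION

The source analyzes one full-batch local step per round, with the regularized approximation inverted exactly:
$$w^{t+1}=w^t-\eta\sum_{j=1}^m p_jA_j^{-1}g_j,\qquad A_j=\hat S_j+\lambda I. \tag{1}$$
We study the same iteration. We take $0<\eta\le1$, as the source does implicitly in step (i) of its equation 25.

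### 4.2 A THREE-TERM IDENTITY

Let $x=w^t-w^*$. Since the weights sum to one,
$$w^{t+1}-w^*=(1-\eta)x+\eta\sum_j p_j\,(x-A_j^{-1}g_j). \tag{2}$$
For any invertible matrix $G_j$, expanding the right-hand side verifies that
$$x-A_j^{-1}g_j=G_j^{-1}(G_jx-g)+(G_j^{-1}-A_j^{-1})\,g+A_j^{-1}(g-g_j). \tag{3}$$

**Remark 1 (Choice of reference matrix).** *The algorithm does not involve $G_j$, so we may choose it freely. Taking $G_j=H$ proves the source's theorem. Taking $G_j=H_j$ gives the sharper bound.*

## 5 CONVERGENCE ANALYSIS

We use the source's two assumptions. Convexity of the local losses, which the source needs for its bound $A_j\succeq\lambda I$, is stated explicitly.

**Assumption 1 (Convexity).** *Each $f_j$ is convex and twice differentiable, and $\nabla^2F\succeq\upsilon I$ everywhere, with $\upsilon>0$.*

**Assumption 2 (Smoothness).** *The map $\nabla F$ is $L$-Lipschitz and the map $\nabla^2F$ is $M$-Lipschitz.*

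These imply $H\succeq\lambda I$, $A_j\succeq\lambda I$ and $L\ge\max\{\upsilon,\lambda\}$.

**Lemma 1 (One-step bound).** *Under Assumptions 1 and 2, suppose that symmetric matrices $G_j$ and numbers $\mu>0$ and $\gamma,\theta,\beta\ge0$ satisfy*
$$G_j\succeq\mu I,\qquad \|G_j-H\|\le\gamma,\qquad \|G_j^{-1}-A_j^{-1}\|\le\theta$$
*for all $j$, and that $\sum_jp_j\|g_j-g\|\le\beta\|g\|$. Then*
$$\|w^{t+1}-w^*\|\le\Big[1-\eta+\eta\Big(\frac\gamma\mu+\theta L+\frac{\beta L}\lambda\Big)\Big]\|x\|+\frac{\eta M}{2\mu}\|x\|^2 .$$

The proof is in Appendix A.

### 5.1 CONVERGENCE ANALYSIS FOR FN-NOW

Let $\epsilon\in(0,\frac12)$ and $\delta\in(0,1)$. Under lower bounds on $|\mathcal D_j|$ and $d$, the source asserts that with probability at least $1-3K\delta$,
$$\|w^{t+1}-w^*\|\le P\,\|w^t-w^*\|+\frac{3M}{2\upsilon}\|w^t-w^*\|^2, \tag{4}$$
where
$$P=\frac{(1-\eta)L}{\upsilon}+\frac{\eta\Gamma L}{(1-\epsilon)\upsilon^2}+\frac{\eta\rho_{Ny}L}{(1-\epsilon)\upsilon\lambda}+\frac{\eta\epsilon_BL}{\lambda}. \tag{5}$$
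The constants are specified outside the source's theorem statement, so we collect them here.

- $\Gamma$ is an upper bound for every $\|H_j-H\|$.
- $\rho_{Ny}$ is $1+\epsilon_l$ times the $(k+1)$-th largest eigenvalue of the Hessian, for a target rank $k$ and an accuracy $\epsilon_l\in(0,1)$. The source does not say whether this Hessian includes the regularizer.
- $K=m$. The source leaves $K$ undefined; it is the number of workers in the identical sample-size condition of Gupta et al. (2021, Theorem 4.3).
- $\epsilon_B$ is defined just before equation 23 of the source, through the $B$-local dissimilarity of Li et al. (2020):
$$\sum_jp_j\|g_j\|^2\le B^2\|g\|^2,\qquad 1<B\le\frac{\epsilon_B\,\delta}{\sqrt{p_j}}\quad\text{for all }j. \tag{6}$$

One may instead take the source's equation 23, $\|g_j-g\|\le\epsilon_B\|g\|$, as the definition of $\epsilon_B$. For that convention we need only the averaged form
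$$\sum_jp_j\|g_j-g\|\le\epsilon_B\|g\|. \tag{7}$$

**Theorem 1 (Convergence of FN-NOW).** *Under Assumptions 1 and 2, let $\epsilon\in(0,\frac12)$ and $\Gamma,\rho_{Ny},\epsilon_B\ge0$. Inequality (4) holds deterministically in each of the following cases.*

*(a) Condition (6) holds with $0<\delta<1/(3m)$.*

*(b) Condition (7) holds and $\rho_{Ny}\ge(1-\epsilon)\upsilon$. The latter is automatic when $\rho_{Ny}=(1+\epsilon_l)\lambda_{k+1}(H)$.*

*(c) Condition (7) holds and, for all $j$,*
$$\|H_j-H\|\le\Gamma,\qquad H_j\succeq(1-\epsilon)\upsilon I,\qquad\|S_j-\hat S_j\|\le\rho_{Ny}.$$

*In case (c), moreover, the first two terms of $P$ may be divided by $L/\upsilon$, and $\frac{3M}{2\upsilon}$ may be replaced by $\frac{\eta M}{2(1-\epsilon)\upsilon}$.*

The proof is in Appendix B. The source's assertion is empty when $\delta\ge1/(3m)$. **Case (a) therefore contains the source's whole theorem**, whichever Hessian defines $\rho_{Ny}$. Case (b) proves it under the alternative convention (7) when that Hessian is $H$. Case (c) proves a stronger inequality on the event on which the source's argument works.

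**Remark 2 (Size of $P$).** *The proof shows that $P\ge1$ in cases (a) and (b). Thus the source's theorem is true with its own constants, but it does not certify a contraction. In case (c), $P$ can be arbitrarily small.*

**Theorem 2 (Convergence rate of FN-NOW).** *Suppose that the hypotheses of Theorem 1(c) hold at every round with the same constants, that $P<1$, and that $M\|w^0-w^*\|\le(1-P)\upsilon$. Then*
$$\|w^t-w^*\|\le q^t\|w^0-w^*\|,\qquad q=P+\frac{1-P}{2(1-\epsilon)}<1 .$$
*In particular, $\mathcal O(\log\frac1\varepsilon)$ rounds suffice for accuracy $\varepsilon$.*

The proof is in Appendix C. The initial radius is the one stated in the source's Theorem 2, and is three times the radius treated in its proof.

In case (c) and Theorem 2, the accuracy of the approximation is a hypothesis. One might hope to obtain (4) under convention (7), with $\rho_{Ny}$ defined by the unregularized Hessian, from the source's dimension-free condition $d\ge c\,\epsilon_l^{-2}k\ln(kK/\delta)$. This stronger reading is false.

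**Proposition 1 (Limit of column sampling).** *For all $d,k\ge1$, $\epsilon\in(0,\frac12)$ and $\epsilon_l\in(0,1)$, there is a one-client quadratic problem, with any prescribed number of examples, that satisfies Assumptions 1 and 2 and has the following property. With $\eta=1$, the exact values $M=\Gamma=0$, the value $\epsilon_B=0$ in (7), and $\rho_{Ny}=(1+\epsilon_l)\lambda_{k+1}(S_1)$, there is a point $w^t$ at which (4) fails for every choice of $d$ columns.*

The proof is in Appendix D. It is not used for either theorem.

### 5.2 THEORETICAL COMPARISONS

Table 1 compares the ingredients of the arguments. The last two columns both come from Lemma 1.

**Table 1:** Ingredients and conclusions of the one-step bounds.

| | Source | Theorem 1(a), (b) | Theorem 1(c) |
|---|---|---|---|
| Nyström error estimate | its Lemma 1 | not needed | hypothesis |
| Local curvature bound | matrix concentration | not needed | hypothesis |
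| Independence and Markov's inequality | used | not needed | not needed |
| Perturbation identities for inverses | two | none | one |
| Probability | $1-3K\delta$ | $1$ | deterministic |
| Quadratic coefficient | $\frac{3M}{2\upsilon}$ | $\frac{\eta M}{2\upsilon}$ | $\frac{\eta M}{2(1-\epsilon)\upsilon}$ |

## 6 CONCLUSION

The main theorem on FN-NOW follows from a three-term identity, Taylor's formula and the bound $1/\lambda$ on regularized inverses. The same identity gives linear convergence when the clients are similar and their Hessians are accurately approximated. That accuracy has to be checked or assumed, since a column count independent of the dimension cannot ensure it in general.

## REFERENCES

Anonymous. FN-NOW: A communication-efficient Newton-type federated learning via low-rank Hessian approximation. Manuscript under double-blind review, n.d.

Christos Boutsidis, Petros Drineas, and Malik Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014. arXiv:1103.0995.

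Ron S. Dembo, Stanley C. Eisenstat, and Trond Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.

Amit Deshpande and Luis Rademacher. Efficient volume sampling for row/column subset selection. arXiv:1004.4057, 2010.

Zachary Frangella, Joel A. Tropp, and Madeleine Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44(2), 2023. arXiv:2110.02820.

Alex Gittens. The spectral norm error of the naïve Nyström extension. arXiv:1110.5305, 2011.

Vipul Gupta, Avishek Ghosh, Michał Dereziński, Rajiv Khanna, Kannan Ramchandran, and Michael W. Mahoney. LocalNewton: Reducing communication bottleneck for distributed learning. arXiv:2105.07320, 2021.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *International Conference on Machine Learning*, pp. 5132–5143, 2020.

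Tian Li, Anit Kumar Sahu, Manzil Zaheer, Maziar Sanjabi, Ameet Talwalkar, and Virginia Smith. Federated optimization in heterogeneous networks. *Proceedings of Machine Learning and Systems*, 2:429–450, 2020.

Farbod Roosta-Khorasani and Michael W. Mahoney. Sub-sampled Newton methods II: Local convergence rates. arXiv:1601.04738, 2016.

Shusen Wang and Zhihua Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. arXiv:1303.4207, 2013.

Peng Xu, Jiyan Yang, Farbod Roosta-Khorasani, Christopher Ré, and Michael W. Mahoney. Sub-sampled Newton methods with non-uniform sampling. arXiv:1607.00559, 2016.

## A PROOF OF LEMMA 1

*Proof.* Since $\nabla F(w^*)=0$, we have $g=\int_0^1\nabla^2F(w^*+sx)\,x\,ds$. Assumption 2 gives
$$\|g\|\le L\|x\|,\qquad \|Hx-g\|\le\int_0^1M(1-s)\|x\|^2\,ds=\frac M2\|x\|^2 .$$
The three terms on the right of (3) therefore have norms at most
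$$\frac1\mu\Big(\gamma\|x\|+\frac M2\|x\|^2\Big),\qquad\theta L\|x\|,\qquad\frac1\lambda\|g-g_j\| .$$
The weighted average of the last is at most $\beta L\|x\|/\lambda$. Substituting into (2) proves the lemma. □

## B PROOF OF THEOREM 1

*Proof.* **Cases (a) and (b).** Both $H^{-1}$ and $A_j^{-1}$ lie between $0$ and $\lambda^{-1}I$, so $\|H^{-1}-A_j^{-1}\|\le1/\lambda$. Apply Lemma 1 with $G_j=H$, $\mu=\upsilon$, $\gamma=0$ and $\theta=1/\lambda$:
$$\|w^{t+1}-w^*\|\le\Big[1-\eta+\frac{\eta L}\lambda(1+\beta)\Big]\|x\|+\frac{\eta M}{2\upsilon}\|x\|^2 .$$
Since $L\ge\upsilon$, the bracket is at most $P$ provided that
$$1+\beta\le\frac{\rho_{Ny}}{(1-\epsilon)\upsilon}+\epsilon_B. \tag{8}$$
In case (b), this holds with $\beta=\epsilon_B$. In case (a), we may take $\beta=B$, because $g=\sum_jp_jg_j$ and hence
$$\Big(\sum_jp_j\|g_j-g\|\Big)^2\le\sum_jp_j\|g_j-g\|^2=\sum_jp_j\|g_j\|^2-\|g\|^2\le B^2\|g\|^2 .$$
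Some $p_j$ is at least $1/m$, so (6) gives $\epsilon_B\ge B/(\delta\sqrt m)\ge3B\ge1+B$, which implies (8).

In both cases the bracket is at least $1$, since $L\ge\lambda$. This proves the claim $P\ge1$ in Remark 2.

**Case (c).** Apply Lemma 1 with $G_j=H_j$, $\mu=(1-\epsilon)\upsilon$, $\gamma=\Gamma$ and $\beta=\epsilon_B$. The identity $H_j^{-1}-A_j^{-1}=H_j^{-1}(\hat S_j-S_j)A_j^{-1}$ allows $\theta=\rho_{Ny}/(\mu\lambda)$. We obtain
$$\|w^{t+1}-w^*\|\le\Big[(1-\eta)+\frac{\eta\Gamma}{(1-\epsilon)\upsilon}+\frac{\eta\rho_{Ny}L}{(1-\epsilon)\upsilon\lambda}+\frac{\eta\epsilon_BL}\lambda\Big]\|x\|+\frac{\eta M}{2(1-\epsilon)\upsilon}\|x\|^2 .$$
This is the sharper bound. It implies (4) because $L\ge\upsilon$, $\eta\le1$ and $\epsilon<\frac12$. □

## C PROOF OF THEOREM 2

*Proof.* Write $r_t=\|w^t-w^*\|$. We have $q<1$ because $2(1-\epsilon)>1$. If $Mr_t\le(1-P)\upsilon$, then Theorem 1(c) gives
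$$r_{t+1}\le\Big(P+\frac{Mr_t}{2(1-\epsilon)\upsilon}\Big)r_t\le q\,r_t .$$
In particular $Mr_{t+1}\le(1-P)\upsilon$, and the result follows by induction. □

## D PROOF OF PROPOSITION 1

*Proof.* Choose $D>k$ with $D\ge32(d+1)$. Let $\mathbf 1\in\mathbb R^D$ be the all-ones vector, and let $\mathbf 1_J$ be the indicator vector of a set $J$. Give every example the loss $\frac12w^\top Sw$, and set
$$S=I+\mathbf 1\mathbf 1^\top,\qquad\lambda=D+1,\qquad w^t=\mathbf 1 .$$
Then $w^*=0$, $\upsilon=D+2$, $L=2\lambda$ and $\lambda_{k+1}(S)=1$. Consequently
$$P=\frac{2(1+\epsilon_l)}{(1-\epsilon)(D+2)}<\frac8D\le\frac1{4(d+1)} .$$

Let $J$ be the set of selected columns and let $s=|J|\le d$. Repeating a column does not change $\hat S$, so we take $R$ to have $s$ distinct columns. We have $S\mathbf 1=\lambda\mathbf 1$, and $R^\top\mathbf 1$ is an eigenvector of $R^\top SR$ with eigenvalue $s+1$. Therefore
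$$\hat S\mathbf 1=\frac\lambda{s+1}S\mathbf 1_J=\frac\lambda{s+1}(\mathbf 1_J+s\mathbf 1),\qquad(S-\hat S)\mathbf 1=\frac\lambda{s+1}\mathbf 1_{J^c}. \tag{9}$$
With $A=\hat S+\lambda I$, iteration (1) gives $Aw^{t+1}=-(S-\hat S)\mathbf 1$. Since $\|A\|\le2\lambda$ and $D-s>D/4$,
$$\|w^{t+1}\|\ge\frac{\sqrt{D-s}}{2(s+1)}>\frac{\sqrt D}{4(d+1)}>P\,\|w^t\| .$$
As $M=0$, this contradicts (4). □

Equation (9) also gives $\|S-\hat S\|>D/(2(d+1))\ge16$, whereas $(1+\epsilon_l)\lambda_{k+1}(S)<2$. So Lemma 1 of the source fails for this matrix under every column-selection rule. The proof of Theorem 1 above does not use that lemma.
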